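\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\idc}[1]{1\{#1\}}
\newcommand{\defn}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\Tm}{\mathsf{T}}
\newcommand{\Qm}{\mathsf{Q}}
\newcommand{\rgv}{r_{\mathrm{GV}}}
\newcommand{\rlp}{r_{\mathrm{LP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Secret key authentication over many rounds: logarithmic and square-root key overhead for binary symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
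We ask how much secret key is needed to authenticate $j$ messages, each sent in $n$ uses of a noisy channel, if an adversary who listens through a second channel may succeed with average probability at most $2^{-n\alpha+o(n)}$. Both channels are binary symmetric, and the adversary's is strictly noisier, with crossover probability $q<1/2$. The message rate $r$ is positive, $r+\alpha$ is at most the capacity $C$, and $\alpha$ is at least the secrecy capacity $C_s$. As $n\to\infty$, the shortest key has $n[j(\alpha-C_s)+E_j]+o(n)$ bits. The inner bound of Perazzone, Graves, Yu and Blum gives an overhead $E_j$ that is linear in $j$.

We show that the optimal overhead has at least two regimes. It is $\Theta(\log j)$ when $r$ is below one explicit threshold and $\Theta(\sqrt j)$ when $r$ is above a second, and both regimes occur for every such pair of channels. When $r+\alpha=C$, the first threshold is the Gilbert--Varshamov rate at relative distance $2q(1-q)$. If in addition the main channel is noiseless, the second threshold is the second linear programming bound at the same distance. The order of growth between the thresholds is left open.
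\end{abstract}

\section{Introduction}

A secret key that is used over a noisy channel wears out at a random speed. On average, each authenticated transmission shows the adversary a fixed amount of information about the key, but sometimes the noise is mild and he sees more. If false authentication has to be exponentially unlikely, such rare events matter, and the key must hold a reserve against them. Our subject is the size of this reserve when one key serves many rounds.

Information theoretic authentication over noiseless channels was developed by Simmons~\cite{simmons}. In that setting, $j$ rounds with deception probability $2^{-n\alpha}$ need $(j+1)n\alpha$ key bits~\cite{maurer}, and universal hashing essentially attains this~\cite{wc}. Lai et al.~\cite{lai} showed that a wiretap channel can hide the key and so allow its reuse, and Chen et al.~\cite{chen} authenticated polynomially many messages in this way. Gungor and Koksal~\cite{gungor} studied exponents for keys of positive rate.

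Perazzone et al.~\cite{part1} then defined the $j$-round average authentication capacity region and proved an inner bound for it, which is the best we know of in the literature. They asked whether the bound is tight, and pointed out that a converse would have to handle all of the adversary's empirical channels at once. Their companion paper~\cite{part2} finds the one-round region under a weaker criterion, which discards the rare events.

We determine how far the bound of~\cite{part1} can be improved, in two ranges of rates, for the binary symmetric channels used in its examples. We assume that the adversary has the noisier channel and that the authentication rate is at least the secrecy capacity, so that the key does wear out. Per unit of block length, the reserve kept by~\cite{part1} grows linearly with $j$. A single reserve shared by all rounds needs only order $\sqrt j$, as one expects for a sum of independent fluctuations.

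Whether $\sqrt j$ is optimal turns out to depend on the message rate. At low rates we construct codes whose reserve has order $\log j$, which is the least possible. At high rates we prove that every code needs order $\sqrt j$. The construction uses a minimum distance, and the converse uses the matrices behind the linear programming bounds. As a result, our thresholds come from the classical lower and upper bounds on the rate of binary codes, although the problem itself has no distance requirement.

Section~\ref{sec:for} sets up the problem and Section~\ref{sec:prior} reviews the methods we build on. The results are stated in Section~\ref{sec:main} and evaluated in Section~\ref{sec:ex}. The theorems are proved in the appendices.

\section{Formulation}\label{sec:for}

\subsection{Notation}

Logarithms are to base two, except for $\ln$. Bold letters are binary vectors, $|\mbf{x}|$ is Hamming weight, and $\oplus$ is addition modulo two. We write $h$ for the binary entropy function, $h^{-1}$ for its inverse with values in $[0,1/2]$, $\DD(x\|y)$ for binary divergence, and $x*y\defn x(1-y)+y(1-x)$. Entropy and mutual information are $\HH$ and $\II$. An event used as a subscript, as in $\HH_{\mcf{F}}$, means that all laws are conditioned on that event.

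The vector $\mbf{N}_x$ has $n$ independent Bernoulli$(x)$ entries and is drawn afresh at each use. The transition matrix of $\mbf{y}\mapsto\mbf{y}\oplus\mbf{N}_x$ is $\Tm_x$, and $\ip{f}{g}\defn\sum_{\mbf{y}}f(\mbf{y})g(\mbf{y})$.

Terms such as $o(n)$ refer to $n\to\infty$ with $j$ fixed. This limit is always taken first. Constants in statements about growth in $j$ may depend on the channels, $r$ and $\alpha$.

\subsection{Model}

We use the model of~\cite{part1}, with binary symmetric channels (BSCs) of crossover probabilities
\[
0\le t<q<1/2 .
\]
Alice and Bob share a uniform key $K\in\mcf{K}$. In round $i\in\{1,\dots,j\}$, Alice has a new independent message $M_i$, uniform on $\mcf{M}$. She draws $\mbf{X}_i\in\{0,1\}^n$ from an encoder $f_i(\cdot|M_i,K)$. The adversary, called Gr{\'i}ma in~\cite{part1}, sees $\mbf{Z}_i=\mbf{X}_i\oplus\mbf{N}_q$.

If there is no attack, Bob receives $\mbf{Y}_i=\mbf{X}_i\oplus\mbf{N}_t$. In an attack, he receives instead a word that Gr{\'i}ma chooses from $\mbf{Z}^i=(\mbf{Z}_1,\dots,\mbf{Z}_i)$. Bob's decoder $\varphi_i(\cdot|\mbf{y},K)$, which may be stochastic, either outputs a message or rejects.

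The capacity is $C\defn1-h(t)$ and the secrecy capacity is $C_s\defn h(q)-h(t)$. We define $p\in(0,1/2)$ by $t*p=q$.

\subsection{Operational Definitions}

Let $\varepsilon_i$ be the probability that Bob fails to output $M_i$ when there is no attack. Let $\omega_i$ be the largest probability, over attacks in round $i$, that he outputs a message other than $M_i$. Both are averaged over the key, the messages and the noise.

\begin{define}[\cite{part1}]
A triple $(r,\alpha,\kappa)$ lies in $\mcf{C}_{\mathrm{AA}(j)}$ if there are $j$-round codes, one for each block length $n$, with
\[
|\mcf{M}|\ge2^{nr-o(n)},\qquad |\mcf{K}|\le2^{nj\kappa+o(n)},\qquad \max_i\omega_i\le2^{-n\alpha+o(n)},\qquad \max_i\varepsilon_i\to0 .
\]
\end{define}

We may always assume $|\mcf{M}|=2^{nr+o(n)}$. Indeed, a larger message set can be divided into classes of equal size after discarding at most half of it, and Alice can pick the member of a class at random. This at most doubles $\varepsilon_i$ and $\omega_i$.

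We consider the rate pairs in
\[
\mcf{R}\defn\{(r,\alpha): r>0,\ \alpha\ge C_s,\ r+\alpha\le C\},
\]
and write
\[
\Delta\defn\alpha-C_s,\qquad R\defn r+\Delta .
\]
Thus $0<r\le R\le1-h(q)$.

\begin{define}
The \emph{key overhead} of $(r,\alpha)\in\mcf{R}$ is
\[
E_j(r,\alpha)\defn\inf\{j\kappa:(r,\alpha,\kappa)\in\mcf{C}_{\mathrm{AA}(j)}\}-j\Delta .
\]
\end{define}

\section{Prior methods}\label{sec:prior}

\subsection{The inner bound of Perazzone et al.}

The final inner bound of~\cite{part1} combines the strategies of Lai et al. and Simmons. One of its constraints is $(1+j^{-1})\alpha-\kappa\le\mathbb{L}$. Here $\mathbb{L}$ is the minimum, over Gr{\'i}ma's empirical channels, of a divergence penalty plus a secrecy term.

Take the empirical channel to be a BSC$(\nu)$ with $t\le\nu\le q$. Whatever the auxiliary distributions are, the penalty is at most $\DD(\nu\|q)$, and the secrecy term is at most the secrecy capacity $h(\nu)-h(t)$. Hence
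\[
\mathbb{L}\le L_0\defn\min_{t\le\nu\le q}\big[\DD(\nu\|q)+h(\nu)-h(t)\big]<C_s ,
\]
where the last inequality holds because the bracket has positive derivative at $\nu=q$. Every point of that inner bound therefore has overhead at least
\begin{equation}\label{eq:old}
\alpha+j(C_s-L_0).
\end{equation}

\subsection{Maurer's strategy}

Maurer~\cite{maurer} views Bob's decision as a hypothesis test. This gives a lower bound on the information about the key that each transmission carries, and the chain rule adds these bounds over the rounds. We use his argument after changing the law of Gr{\'i}ma's noise, as is usual in converses for exponents~\cite{ck}. By itself, this yields our lower bound of order $\log j$.

\subsection{Bounds for binary codes}

At relative distance $\delta$, binary codes can attain the Gilbert--Varshamov rate $1-h(\delta)$. They cannot exceed the second linear programming bound of McEliece et al.~\cite{mrrw},
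\begin{equation}\label{eq:mrrw}
\min_{0\le u\le1-2\delta}\big[1+\phi(u^2)-\phi(u^2+2\delta u+2\delta)\big],\qquad \phi(x)\defn h\Big(\tfrac{1-\sqrt{1-x}}{2}\Big).
\end{equation}
Alrabiah and Guruswami~\cite{ag} derive~\eqref{eq:mrrw} from the pretty good measurement of a masked pure-state channel. Our Lemma~\ref{lem:kernel} is a phase-averaged form of the same construction, with a self-contained proof. We use it as a substitution attack. The bound~\eqref{eq:mrrw} has recently been improved (see~\cite{ag,barg}); we do not use those improvements.

Minimum distance has long been used to build authentication codes~\cite{jks}, and Liu and Mahdavifar~\cite{lm} form tags by selecting and masking coordinates of a codeword. Our sparse checks resist substitution for a similar reason. Their purpose, however, is to control \emph{which part} of the key leaks in each round.

\section{Main Contributions}\label{sec:main}

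Throughout, $0\le t<q<1/2$ and $(r,\alpha)\in\mcf{R}$. Our first result is a code with logarithmic overhead. Define
\[
\rgv(R)\defn R\,\frac{1-h(q*q)}{1-h(q)} .
\]

\begin{theorem}\label{thm:log}
If $r<\rgv(R)$, then $E_j(r,\alpha)=O(\log j)$.
\end{theorem}

The proof is in Appendix~\ref{app:ach}. Informally, the key has one piece per round, and the $l$-th piece has rate $\Delta+O(1/l)$. Each transmission satisfies a secret system of parity checks. A fraction of order $1/d$ of these checks depends only on pieces that are at least $d$ rounds old. These checks are built from sparse parities, so Gr{\'i}ma keeps learning about old pieces. If good luck has already revealed an old piece to him, that part of his observation tells him nothing new. His advantage therefore drains away and does not accumulate.

Sparse checks could be easier to forge, and this is where the distance $q*q=2q(1-q)$ enters. Gr{\'i}ma learns about $(1-2q)^{2s}$ bits, up to a constant factor, about a parity of $s$ coordinates. A change of relative weight $\gamma$ preserves a random such parity with bias about $(1-2\gamma)^s$. For large $s$, the first quantity dominates exactly when $\gamma>q*q$.

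Our second result shows that at high message rates no code can achieve this saving. Define
\begin{equation}\label{eq:rlp}
\rlp(R)\defn\min\big[1+h(\tau)-h\big(\xi*h^{-1}(1-R)\big)\big],
\end{equation}
where the minimum is over $\mu,\tau,\xi\in[0,1/2]$ such that
\begin{equation}\label{eq:con}
2\mu(1-\mu)\big(1-2\sqrt{\tau(1-\tau)}\big)=p*p,\qquad p*\xi=\mu*\tau .
\end{equation}

\begin{theorem}\label{thm:sqrt}
If $r>\rlp(R)$, then $E_j(r,\alpha)=\Omega(\sqrt j)$.
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}, and it applies to arbitrary stochastic encoders and decoders. Its main step shows that, in a high-rate code that resists substitution, a small advantage from earlier rounds does not reduce what Gr{\'i}ma learns in the current round.

The matching bounds hold on all of $\mcf{R}$ and follow from more standard arguments.

\begin{theorem}\label{thm:gen}
There are constants $c_1,c_2>0$, depending only on $t$ and $q$, such that $c_1\ln(j+1)\le E_j(r,\alpha)\le c_2\sqrt j$ for all $j\ge1$.
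\end{theorem}

The upper bound is proved in Appendix~\ref{app:ach} and the lower bound in Appendix~\ref{app:tilt}. Together, the three theorems give the following.

\begin{cor}\label{cor:main}
For every $R\in(0,1-h(q)]$ we have $0<\rgv(R)\le\rlp(R)<R$, and
\[
E_j(r,\alpha)=\begin{cases}\Theta(\log j)&\text{if }r<\rgv(R),\\ \Theta(\sqrt j)&\text{if }r>\rlp(R).\end{cases}
\]
For each $\alpha\in(C_s,C)$, the first case holds for all sufficiently small $r>0$. For each $r\in(0,1-h(q))$, the second case holds for all $\alpha\ge C_s$ sufficiently close to $C_s$.
\end{cor}

\begin{IEEEproof}
Put $u=2\sqrt{\tau(1-\tau)}$. For each $u\in[0,(1-2p)^2]$, the constraints~\eqref{eq:con} have one solution, and it satisfies
\begin{equation}\label{eq:xi}
(1-2\xi)^2=(1+u)\big(1-u(1-2p)^{-2}\big).
\end{equation}
By~\eqref{eq:series} below, $\rlp(R)\le h(\tau)+(1-2\xi)^2R$. As $u\to0$, we have $h(\tau)=o(u)$, while $1-(1-2\xi)^2\ge u[(1-2p)^{-2}-1]$. A small $u>0$ therefore gives $\rlp(R)<R$. The same estimate gives $\rlp(R)<r$ for fixed $r$ and all $R$ close to $r$.

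The two orders of growth follow from the theorems. They are incompatible, which forces $\rgv(R)\le\rlp(R)$. Finally, for fixed $\Delta>0$, the threshold $\rgv(r+\Delta)$ stays bounded away from zero as $r\to0$.
\end{IEEEproof}

We do not determine the order of $E_j$ for $\rgv(R)\le r\le\rlp(R)$, where only Theorem~\ref{thm:gen} applies. We also do not determine the leading constants.

\section{Examples}\label{sec:ex}

Suppose first that the main channel is fully used, so that $r+\alpha=C$ and $R=1-h(q)$. With $\delta=q*q$, we get $\rgv=1-h(\delta)$. If also $t=0$, then $p=q$, and~\eqref{eq:xi} gives $h(\xi*q)=\phi(u^2+2\delta u+2\delta)$. Since $h(\tau)=\phi(u^2)$, the threshold $\rlp$ is then exactly~\eqref{eq:mrrw}.

For any $t$, the choice $\mu=\xi=1/2$ gives $\rlp\le\phi((1-2p)^4)$. The table uses this estimate for $q=1/4$ and $r+\alpha=C$, where $r$ ranges up to $1-h(q)\approx0.1887$.
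\begin{center}
\begin{tabular}{c|c|c}
$t$ & $E_j=\Theta(\log j)$ & $E_j=\Theta(\sqrt j)$\\ \hline\hline
$0$ & $r\le0.045$ & $r\ge0.118$\\
$0.05$ & $r\le0.045$ & $r\ge0.166$
\end{tabular}
\end{center}

The regime can also change while the authentication rate stays fixed. Take $t=0$, $q=1/4$ and $\alpha=0.85$, so that $\Delta\approx0.0387$. The overhead is $\Theta(\log j)$ at $r=0.01$ and $\Theta(\sqrt j)$ at $r=0.15$, although the leading term $j\Delta$ is the same. Here $L_0=\log(4/3)$, so at both points the overhead~\eqref{eq:old} of the earlier inner bound exceeds $0.396j$.

\appendices

\section{Primer}

We use two published inequalities. Mrs.~Gerber's lemma~\cite{wz} states that
\begin{equation}\label{eq:mgl}
\HH(\mbf{X}|V)\ge nv\quad\Longrightarrow\quad\HH(\mbf{X}\oplus\mbf{N}_x|V)\ge nh\big(x*h^{-1}(v)\big).
\end{equation}
McDiarmid's inequality~\cite{mcd} concerns a function of $m$ independent variables that changes by at most $c$ when one variable changes. It states that the function exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/(mc^2))$.

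The expansion $1-h(\frac{1-z}{2})=\sum_{k\ge1}z^{2k}/(2k(2k-1)\ln2)$ gives
\begin{equation}\label{eq:series}
1-h\big(\tfrac{1-z}{2}\big)\ge\frac{z^2}{2\ln2},\qquad 1-h(x*y)\le(1-2x)^2\big(1-h(y)\big).
\end{equation}

The first lemma is the usual property of random linear hashing.

\begin{lemma}\label{lem:hash}
Fix $x\in(0,1/2)$. Let $\mbf{N}$ have $m$ independent Bernoulli$(x)$ entries, and let $G$ be an independent uniform binary matrix with $m$ columns and at least $mh(x)$ rows. Then $\HH(\mbf{N}|G,G\mbf{N})=o(m)$.
\end{lemma}
\begin{IEEEproof}
Append $\lceil2m^{2/3}\rceil$ uniform rows, which changes the entropy by $o(m)$. With probability $1-o(1)$, the vector $\mbf{N}$ lies in a fixed set of size at most $2^{mh(x)+m^{2/3}}$ and is the only member of that set with its syndrome. Now apply Fano's inequality.
\end{IEEEproof}

The next lemma concerns superposition codebooks. Let $\zeta^L=(\zeta_1,\dots,\zeta_L)$ be random variables with finite ranges, and let $\mcf{K}^l=\mcf{K}_1\times\dots\times\mcf{K}_l$ be products of finite sets. A \emph{tree codebook} is drawn level by level. Independently for each $k^l\in\mcf{K}^l$, the sequence $\zeta^{l-1}(k^{l-1})$ is extended to $\zeta^l(k^l)$ using the conditional law of $\zeta_l$ given $\zeta^{l-1}$.

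\begin{lemma}\label{lem:tree}
Let $\{F_v\}$ be a family of at most $2^n$ non-negative functions of $\zeta^L$, and put $F_{v,l}=\E[F_v|\zeta^l]$. Then, over the tree codebook,
\[
\E\max_v\frac1{|\mcf{K}^L|}\sum_{k^L}F_v(\zeta^L(k^L))\le2^L\Big(\max_vF_{v,0}+\sum_{l=1}^L\frac{n}{|\mcf{K}^l|}\,\E\max_{v,k^l}F_{v,l}(\zeta^l(k^l))\Big).
\]
\end{lemma}
\begin{IEEEproof}
Fix $l$. Write $V_{v,k}=F_{v,l}(\zeta^l(k))/|\mcf{K}^l|$ for $k\in\mcf{K}^l$, and put
\[
S_{v,l}=\sum_kV_{v,k},\qquad U_v=\max\big(0,\,S_{v,l}-n\max_kV_{v,k}\big).
\]
The sum of $V_{v,k_1}\cdots V_{v,k_n}$ over ordered tuples of distinct indices is at least $U_v^n$, as one sees by summing one index at a time.

Condition on the levels below $l$. For each $v$, the $V_{v,k}$ are then independent and their means add up to $S_{v,l-1}$. Hence $\E U_v^n\le S_{v,l-1}^n$, and
\[
\E\max_vU_v\le\Big(\sum_v\E U_v^n\Big)^{1/n}\le2\max_vS_{v,l-1}.
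\]
Removing the conditioning gives $\E\max_vS_{v,l}\le2\,\E\max_vS_{v,l-1}+n\,\E\max_{v,k}V_{v,k}$. Iterate over $l$.
\end{IEEEproof}

The last lemma splits a mixture of BSCs into positive semidefinite pieces. Fix $\mu,\tau\in(0,1/2)$ and define
\[
p_\vartheta\defn2\mu(1-\mu)\big(1-2\sqrt{\tau(1-\tau)}\cos\vartheta\big),\qquad \Qm\defn\frac1{2\pi}\int_0^{2\pi}\Tm_{p_\vartheta}\,d\vartheta,\qquad\tau_\ell\defn\tau^\ell(1-\tau)^{n-\ell}.
\]
Given $\mbf{y}$, draw
\begin{equation}\label{eq:US}
\mbf{S}=\mbf{N}_\tau,\qquad\mbf{U}=\mbf{y}\oplus\mbf{S}\oplus\mbf{N}_\mu,
\end{equation}
and let $\Gamma(\mbf{u},\ell|\mbf{y})$ be the probability that $(\mbf{U},|\mbf{S}|)=(\mbf{u},\ell)$.

\begin{lemma}\label{lem:kernel}
Entrywise, $\Tm_{p_0}\le(n+1)\Qm$. Moreover $\Qm=\sum_{\mbf{u},\ell}\Qm_{\mbf{u},\ell}$, where each $\Qm_{\mbf{u},\ell}$ is positive semidefinite and satisfies
\begin{equation}\label{eq:kernel}
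\sum_{\mbf{y}'}\Qm_{\mbf{u},\ell}(\mbf{y},\mbf{y}')=\Gamma(\mbf{u},\ell|\mbf{y}),\qquad 0\le\Qm_{\mbf{u},\ell}(\mbf{y},\mbf{y}')\le\frac{\Gamma(\mbf{u},\ell|\mbf{y})\,\Gamma(\mbf{u},\ell|\mbf{y}')}{\tau_\ell}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathsf{O}_1=\left(\begin{smallmatrix}\sqrt{1-\mu}&-\sqrt\mu\\ \sqrt\mu&\sqrt{1-\mu}\end{smallmatrix}\right)$ and $\mathsf{O}=\mathsf{O}_1^{\otimes n}$. Define
\[
\Pi_{\mbf{u},\ell}(\mbf{y},\mbf{y}')=\sum_{|\mbf{s}|=\ell}\mathsf{O}(\mbf{u}\oplus\mbf{y},\mbf{s})\,\mathsf{O}(\mbf{u}\oplus\mbf{y}',\mbf{s}),\qquad\Qm_{\mbf{u},\ell}(\mbf{y},\mbf{y}')=\tau_\ell\,\Pi_{\mbf{u},\ell}(\mbf{y},\mbf{y}')^2 .
\]
Since $\mathsf{O}$ is orthogonal, $\Pi=\Pi_{\mbf{u},\ell}$ is an orthogonal projection. Its entrywise square is positive semidefinite by the Schur product theorem. Also $\tau_\ell\Pi(\mbf{y},\mbf{y})=\Gamma(\mbf{u},\ell|\mbf{y})$, because the entrywise square of $\mathsf{O}$ is $\Tm_\mu$. Now~\eqref{eq:kernel} follows from $\Pi^2=\Pi$ and $\Pi(\mbf{y},\mbf{y}')^2\le\Pi(\mbf{y},\mbf{y})\Pi(\mbf{y}',\mbf{y}')$.

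Next let $\mathsf{V}_\vartheta=\mathsf{O}_1\operatorname{diag}(\sqrt{1-\tau},\sqrt\tau e^{\mathrm{i}\vartheta})\mathsf{O}_1^{\top}$. The squared moduli of its four entries add up to one. Each off-diagonal entry equals $\sqrt{\mu(1-\mu)}(\sqrt{1-\tau}-\sqrt\tau e^{\mathrm{i}\vartheta})$ and has squared modulus $p_\vartheta/2$. Therefore
\[
\sum_{\mbf{u}}\Big|\sum_{\ell=0}^n\sqrt{\tau_\ell}\,\Pi_{\mbf{u},\ell}(\mbf{y},\mbf{y}')e^{\mathrm{i}\ell\vartheta}\Big|^2=\prod_{c=1}^n\sum_{u\in\{0,1\}}\big|\mathsf{V}_\vartheta(u\oplus y_c,u\oplus y'_c)\big|^2=\Tm_{p_\vartheta}(\mbf{y},\mbf{y}').
\]
Averaging over $\vartheta$ gives $\Qm=\sum\Qm_{\mbf{u},\ell}$. Setting $\vartheta=0$ and using the Cauchy--Schwarz inequality gives $\Tm_{p_0}\le(n+1)\Qm$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:log} and of the upper bound in Theorem~\ref{thm:gen}}\label{app:ach}

We analyze two codes together. The \emph{flat code} applies to all of $\mcf{R}$ and proves the upper bound in Theorem~\ref{thm:gen}. The \emph{layered code} requires $r<\rgv(R)$ and proves Theorem~\ref{thm:log}.

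\subsection{Code construction}

Put $c_q=2\log\frac{1-q}{q}$, $\beta=R/(1-h(q))\in(0,1]$ and $n'=\lceil\beta n\rceil$. The first $n'$ coordinates of a vector are its \emph{head}. In round $a$, Alice will send a solution of $H_a\mbf{x}=\sigma_a$. The binary matrix $H_a$ has $A'$ \emph{head rows}, supported on the head, and $A''$ \emph{long rows}, where
\[
A'=n'-\lfloor nr\rfloor\ge n'h(q),\qquad A''=\lceil(n-n')h(q)\rceil .
\]
The total number of rows is
\begin{equation}\label{eq:A}
A=A'+A''=n(h(q)+\Delta)+O(1)=n(\alpha+h(t))+O(1).
\end{equation}
The rows are divided into layers $H_{a,1},\dots,H_{a,L}$, some of which may be empty. Layer $l$ of round $a$ is assigned a \emph{leakage rate} $\delta_{a,l}\ge0$, and index $l$ is assigned a key rate $\kappa_l$. We write $H_{a,\le l}$ for the first $l$ layers, $\sigma_{a,\le l}$ for their part of the syndrome, and $A_{a,l}$ for their number of rows. Different rounds are drawn independently, and the syndromes are uniform and independent of the matrices.

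\noindent\textbf{Flat ensemble:} Here $L=1$, and all rows are independent and uniform on their allowed coordinates. Set $\delta_{a,1}=\Delta$ and
\begin{equation}\label{eq:keyflat}
\kappa_1=j\Delta+(4+2c_q)\sqrt j .
\end{equation}

\noindent\textbf{Layered ensemble:} The hypothesis says that $1-r/\beta>h(q*q)$, which also implies $\Delta>0$. Choose $\gamma\in(q*q,1/2)$ with $h(\gamma)<1-r/\beta$, and then $\lambda$ with $1-2\gamma<\lambda<(1-2q)^2$. For an integer $s$, put
\[
q_s=\tfrac12\big(1-(1-2q)^s\big),\qquad\rho=\log(1+\lambda^s),\qquad\eta=1-\rho-h(q_s).
\]
By~\eqref{eq:series}, $\eta\ln2\ge\frac12(1-2q)^{2s}-\lambda^s$, so we can fix $s$ with $\eta>0$. Next fix $0<\theta<\min(\Delta,\beta/s)$ so small that
\begin{equation}\label{eq:theta}
h(\gamma)<1-\frac{r+\theta}{\beta},\qquad\frac{(1-2\gamma)\beta+s\theta}{\beta-s\theta}<\lambda .
\end{equation}
Finally, fix an integer
\begin{equation}\label{eq:T}
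T\ge\max\big\{8/(\eta\theta),\ 32c_q^2/(\eta\theta)^2\big\}.
\end{equation}
None of these constants depends on $j$. Let $\pi_d=\theta T/(d(d+1))$ for $d\ge T$ and $\pi_d=0$ for $d<T$, so that
\begin{equation}\label{eq:tail}
\sum_{d'\ge d}\pi_{d'}=\frac{\theta T}{\max(d,T)} .
\end{equation}

Take $L=j$ and draw the layers of round $a$ in order.
\begin{itemize}
\item For $l<a$, let $g=\lfloor n\pi_{a-l}\rfloor$. Draw $g$ groups of $s$ head coordinates, uniformly and without replacement from those not yet used in this round. Let $P$ be the matrix that computes the $g$ group parities, and let $G$ be a uniform $\lfloor(1-\rho)g\rfloor\times g$ matrix. The \emph{sparse layer} is $H_{a,l}=GP$, and $\delta_{a,l}=\eta\pi_{a-l}$.
\item Layer $a$ consists of the remaining head rows and all long rows, drawn uniformly. There are at least $A'-\theta n$ such head rows. Set $\delta_{a,a}=\Delta-\sum_{l<a}\delta_{a,l}>0$.
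\item For $l>a$, the layer is empty and $\delta_{a,l}=0$.
\end{itemize}
The numbers $\delta_{a,l}$ are defined by these formulas for $a>j$ as well. Set
\begin{equation}\label{eq:keylay}
\kappa_l=\sum_{a=l}^\infty\delta_{a,l}+T\idc{l=1}=\Delta+\frac{\eta\theta T}{\max(l,T)}+T\idc{l=1},\qquad\text{so that}\qquad\sum_{l=1}^j\kappa_l\le j\Delta+T(2+\ln j).
\end{equation}

\noindent\textbf{Random codebook generation:} Let $\zeta_l$ consist of the groups, matrices and syndromes of layer $l$ in all $j$ rounds. Draw a tree codebook with $|\mcf{K}_l|=2^{\lceil n\kappa_l\rceil}$. A key in $\mcf{K}=\mcf{K}^L$ then specifies every $(H_a,\sigma_a)$.

For a fixed matrix $H$, let $\JJ(H)$ be its number of rows minus $\HH(H\mbf{N}_q)$. Call $\zeta^l$ \emph{good} if, for all $a\le j$ and $l'\le l$, the matrix $H_{a,\le l'}$ has independent rows and
\begin{equation}\label{eq:good}
\Big|\JJ(H_{a,\le l'})-n\sum_{l''\le l'}\delta_{a,l''}\Big|\le n\epsilon_n .
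\end{equation}
The sequence $\epsilon_n\to0$ is chosen below. Call a head \emph{balanced} if its weight lies in $[\gamma n',(1-\gamma)n']$. A key is \emph{usable} if
\begin{itemize}
\item its sequence $\zeta^L$ is good;
\item in each round, the long rows restricted to the last $n-n'$ coordinates are independent;
\item for the layered code, in each round every non-zero head annihilated by the head rows is balanced.
\end{itemize}

\noindent\textbf{Encoder:} For a usable key, exactly $2^{\lfloor nr\rfloor}$ heads satisfy the head equations of round $a$. Label them with the messages. Alice sends a uniformly chosen solution of $H_a\mbf{x}=\sigma_a$ whose head carries her message. Thus $\mbf{X}_a$ is uniform over all solutions. For other keys, she sends the zero vector.

\noindent\textbf{Decoder:} Let $\mcf{N}$ be the set of vectors of weight at most $tn'+n^{2/3}$ on the head and at most $t(n-n')+n^{2/3}$ elsewhere. Then $|\mcf{N}|\le2^{nh(t)+o(n)}$. Bob takes the first $\mbf{e}\in\mcf{N}$ with $H_a(\mbf{y}\oplus\mbf{e})=\sigma_a$ and outputs the label of the head of $\mbf{y}\oplus\mbf{e}$. He rejects if there is no such $\mbf{e}$, or if the key is not usable.

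\subsection{Message error analysis}

We first check that a given key is usable with probability $1-o(1)$. Each rank condition asks that $O(n)$ uniform vectors avoid subspaces whose codimensions grow linearly in $n$, so these conditions hold with probability $1-o(1)$. In the layered code, there are at most $2\cdot2^{n'h(\gamma)}$ unbalanced heads. Each non-zero one is annihilated with probability at most $2^{-(A'-\theta n)}$, so the balance condition follows from~\eqref{eq:theta}.

For a non-empty sparse layer, $P\mbf{N}_q$ consists of $g$ independent Bernoulli$(q_s)$ bits, and $1-\rho>h(q_s)$. Lemma~\ref{lem:hash} and Markov's inequality give $\JJ(GP)=\eta g+o(n)$ with probability $1-o(1)$. The sparse layers of a round use disjoint coordinates, so $\JJ$ is additive over them.

In both codes, $H_a$ contains at least $n'h(q)$ uniform head rows for large $n$. Apply Lemma~\ref{lem:hash} to the head of $\mbf{N}_q$ with these rows, and then to the rest of $\mbf{N}_q$ with the long rows. This gives $\HH(H_a\mbf{N}_q)=nh(q)-o(n)$ with probability $1-o(1)$, and then $\JJ(H_a)=n\Delta+o(n)$ by~\eqref{eq:A}. So~\eqref{eq:good} holds with probability $1-o(1)$ if $\epsilon_n$ decreases slowly enough.

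Bob's noise lies in $\mcf{N}$ with probability $1-o(1)$. Given this and a usable key, an error requires a member of $\mcf{N}$ that has a different head but the same syndrome under the uniform head rows. Over the ensemble, this has probability at most $2^{n'(h(t)-h(q))+o(n)}$. Hence $\E\varepsilon_a\to0$ for every $a$.

\subsection{Authentication rate analysis}

Fix the attacked round $i$, and put $L'=\min(i,L)$. Only the first $L'$ layers are used up to round $i$.

\subsubsection{Reduction to guessing a prefix of the key}
For $\mbf{z}=(\mbf{z}_1,\dots,\mbf{z}_{i-1})$, define
\[
\Lambda_l(\mbf{z})=\prod_{a<i}2^{A_{a,l}}\Pr\big(H_{a,\le l}(\mbf{z}_a\oplus\mbf{N}_q)=\sigma_{a,\le l}\big),\qquad\Lambda_0=1,
\]
where the probability is over $\mbf{N}_q$ only. For good $\zeta^l$, this is a probability density with respect to the uniform law. It describes what Gr{\'i}ma would see if Alice sent uniform solutions of the first $l$ layers.

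Give Gr{\'i}ma $\mbf{X}_i=\mbf{x}$ in place of $\mbf{Z}_i$, which can only help him. For his word $\mbf{y}$ to succeed, the key must be usable, and some $\mbf{v}=\mbf{x}\oplus\mbf{y}\oplus\mbf{e}$ with $\mbf{e}\in\mcf{N}$ must have a non-zero head and satisfy $H_i\mbf{v}=0$. In the layered code, that head is then balanced. Let $\mcf{V}$ be the set of vectors with non-zero head for the flat code, and with balanced head for the layered code. With $(\mbf{z},\mbf{x})$ uniform,
\begin{equation}\label{eq:omega}
\omega_i\le|\mcf{N}|\;\E_{\mbf{z},\mbf{x}}\max_{\mbf{v}\in\mcf{V}}\frac1{|\mcf{K}^{L'}|}\sum_{k^{L'}}F_{\mbf{v}}(\zeta^{L'}(k^{L'})),
\end{equation}
where
\[
F_{\mbf{v}}=\idc{\zeta^{L'}\text{ good}}\,\Lambda_{L'}(\mbf{z})\,2^A\idc{H_i\mbf{x}=\sigma_i}\,\idc{H_i\mbf{v}=0}.
\]

We claim that, given the earlier layers, a layer with $m$ rows annihilates a fixed $\mbf{v}\in\mcf{V}$ with probability at most $2\cdot2^{-m}$. This is clear for uniform rows. For a sparse layer, note that at most $s\theta n$ coordinates are ever placed in groups in one round. By~\eqref{eq:theta}, the average of $(-1)^{v_c}$ over the unused head coordinates is always at most some constant $\lambda'<\lambda$ in absolute value. For large $n$, each new group therefore has even parity with conditional probability at most $(1+\lambda^s)/2=2^{-(1-\rho)}$. Thus $\Pr(P\mbf{v}=0)\le2^{-m}$. If $P\mbf{v}\ne0$, then $GP\mbf{v}=0$ with probability $2^{-m}$. This proves the claim.

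To bound $\E[F_{\mbf{v}}|\zeta^l]$, weaken the first indicator to $\idc{\zeta^l\text{ good}}$. Averaging over the syndromes of the later layers turns $\Lambda_{L'}$ into $\Lambda_l$, and turns $2^A\idc{H_i\mbf{x}=\sigma_i}$ into at most $2^{A_{i,l}}$. Averaging over their matrices and using the claim gives
\[
\E[F_{\mbf{v}}|\zeta^l]\le2^{j-A+2A_{i,l}}\,\idc{\zeta^l\text{ good}}\,\Lambda_l(\mbf{z}).
\]
Lemma~\ref{lem:tree}, together with~\eqref{eq:A} and~\eqref{eq:omega}, now yields
\begin{equation}\label{eq:reduce}
\E\omega_i\le2^{-n\alpha+o(n)}\Big(1+\sum_{l=1}^{L'}2^{2A_{i,l}}\Psi_l\Big),\qquad\Psi_l\defn\frac1{|\mcf{K}^l|}\,\E\max_{k^l}\big[\idc{\zeta^l\text{ good}}\Lambda_l(\mbf{z})\big].
\end{equation}
Here the bracket is evaluated at $\zeta^l(k^l)$, and the expectation is over the codebook and uniform $\mbf{z}$.

\subsubsection{Bounding the guessing term}
Take $0\le l_0<l$. Suppose that layers $l_0+1,\dots,l$ appear in at most $m$ of the rounds before $i$, and that
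\[
\chi\defn\sum_{l_0<l'\le l}\Big(\kappa_{l'}-\sum_{a<i}\delta_{a,l'}\Big)>0 .
\]
We show that
\begin{equation}\label{eq:guess}
\Psi_l\le2^{-n\min\{\chi/2,\ \chi^2/(2mc_q^2)\}+o(n)} .
\end{equation}
Let $b=2^{-n\chi/2}|\mcf{K}^l|/|\mcf{K}^{l_0}|$, and use $\Lambda_l\le b\Lambda_{l_0}+\Lambda_l\idc{\Lambda_l>b\Lambda_{l_0}}$. Bound the maximum of the first term by a sum over good $k^{l_0}$. Its contribution to $\Psi_l$ is then at most $2^{-n\chi/2}$. Bound the maximum of the second term by a sum over good $k^l$. Its contribution is at most the largest probability, over good $\zeta^l$, that $\Lambda_l>b\Lambda_{l_0}$ when $\mbf{z}$ has density $\Lambda_l$.

Under that density, $\mbf{z}_a$ is a solution of the first $l$ layers plus independent noise $\mbf{n}_a$. For $l'\in\{l_0,l\}$, the logarithm of the $a$-th factor of $\Lambda_{l'}$ equals
\[
A_{a,l'}+\log\sum_{\mbf{c}\in\ker H_{a,\le l'}}\Pr(\mbf{N}_q=\mbf{n}_a\oplus\mbf{c}).
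\]
This has mean $\JJ(H_{a,\le l'})$, and it changes by at most $c_q/2$ when one noise bit changes. So $\log(\Lambda_l/\Lambda_{l_0})$ is a function of at most $mn$ noise bits, with differences at most $c_q$. By~\eqref{eq:good}, its mean is $\log b-n\chi/2+o(n)$. McDiarmid's inequality proves~\eqref{eq:guess}.

\subsubsection{Conclusion}
For the flat code, take $l_0=0$ and $m=j$. By~\eqref{eq:keyflat}, $\chi\ge(4+2c_q)\sqrt j$, so $\Psi_1\le2^{-2n+o(n)}$. Also $A_{i,1}\le n$.

For the layered code, fix $l\le i$ and let $D=\max(i-l,T)$. Then $A_{i,l}\le nT/D$. This is trivial if $l=i$, and otherwise it follows from~\eqref{eq:tail}. Take $l_0=\max(0,l-D)$. Layers beyond $l_0$ appear only in rounds beyond $l_0$, so we may take $m=2D$.

Every $l'\in(l_0,l]$ has $\max(i-l',T)\le2D$. Its term in $\chi$ is therefore at least $\sum_{a\ge i}\delta_{a,l'}\ge\eta\theta T/(2D)$. Either there are $D$ such terms, or they include $l'=1$, whose term is at least $T$. In both cases $\chi\ge\eta\theta T/2$. Now~\eqref{eq:T} and~\eqref{eq:guess} give $\Psi_l\le2^{-2nT/D+o(n)}$.

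For both codes, then, $2^{2A_{i,l}}\Psi_l\le2^{o(n)}$, and~\eqref{eq:reduce} gives $\E\omega_i\le2^{-n\alpha+o(n)}$. By Markov's inequality, some codebook has every $\varepsilon_i$ and $\omega_i$ at most $4j$ times its mean. The key rates~\eqref{eq:keyflat} and~\eqref{eq:keylay} give the two claimed bounds. \hfill$\blacksquare$

\section{Proof of the lower bound in Theorem~\ref{thm:gen}}\label{app:tilt}

\subsection{The tilted system}

Fix $j$ and a sequence of codes for $(r,\alpha,\kappa)$. Choose $\nu_1,\dots,\nu_j\in(t,q]$, and define $p'_i$ by $t*p'_i=\nu_i$. The \emph{tilted system} runs the same code without attacks, but with $\mbf{Z}_i=\mbf{Y}_i\oplus\mbf{N}_{p'_i}$. Gr{\'i}ma's channel in round $i$ is thus a BSC$(\nu_i)$. Probabilities below refer to this system, while $\omega_i$ still refers to the real one. The chain rule gives
\begin{equation}\label{eq:chain}
nj\kappa+o(n)\ge\sum_{i=1}^j\II(K;\mbf{Z}_i|\mbf{Z}^{i-1}).
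\end{equation}

Fix a round $i$ and drop it from the notation. Put $W=\mbf{Z}^{i-1}$ and $B=\sum_{a<i}\DD(\nu_a\|q)$. Consider the likelihood ratio, tilted over real, of Gr{\'i}ma's earlier noise $(\mbf{Z}_a\oplus\mbf{X}_a)_{a<i}$. Let $\mcf{G}$ be the event that this ratio is at most $2^{nB+n^{2/3}}$. Then $\Pr(\mcf{G})\to1$ by Chebyshev's inequality.

Given $K$, the pair $(W,\idc{\mcf{G}})$ is independent of the variables of round $i$. This remains true after conditioning on an event determined by $(K,M,\mbf{X})$.

\begin{lemma}\label{lem:imp}
We have
\begin{align}
\max_{\mbf{y}}\E\,\varphi(\mcf{M}|\mbf{y},K)&\le2^{-n\alpha+o(n)},\label{eq:imp0}\\
\E\max_{\mbf{y}}\E\big[\idc{\mcf{G}}\varphi(\mcf{M}|\mbf{y},K)\,\big|\,W\big]&\le2^{-n(\alpha-B)+o(n)}.\label{eq:imp1}
\end{align}
If the event $\mcf{F}$ is determined by $(K,M,\mbf{X})$ and its probability is bounded away from zero, then
\begin{align}
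\HH_{\mcf{F}}(\mbf{Y}|W)&\ge\HH_{\mcf{F}}(\mbf{Y}|K)+n(\alpha-B)-o(n),\label{eq:imp2}\\
\HH_{\mcf{F}}(\mbf{Z}|K)&\le\HH_{\mcf{F}}(\mbf{Y}|K)+n(h(\nu)-h(t)).\label{eq:imp3}
\end{align}
\end{lemma}
\begin{IEEEproof}
In the real system, let Gr{\'i}ma choose his word from $W$ alone. Bob's output is then independent of $M$. So the word is accepted with probability at most $\omega_i/(1-|\mcf{M}|^{-1})\le2\omega_i$. This proves~\eqref{eq:imp0}, and changing the measure on $\mcf{G}$ proves~\eqref{eq:imp1}.

Now condition on $\mcf{F}$. The difference $\HH_{\mcf{F}}(\mbf{Y}|W)-\HH_{\mcf{F}}(\mbf{Y}|K)$ equals $\II_{\mcf{F}}(K,\idc{\mcf{G}};\mbf{Y}|W)$. This is the divergence between the joint law and the law in which $\mbf{Y}$ is redrawn given $W$ alone. Consider the event that $\mcf{G}$ occurs and Bob accepts. Its probability is $1-o(1)$ under the first law, and at most $2^{-n(\alpha-B)+o(n)}/\Pr(\mcf{F})$ under the second. Data processing gives~\eqref{eq:imp2}.

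Finally, \eqref{eq:imp3} restates $\II_{\mcf{F}}(\mbf{X};\mbf{Z}|K)\le\II_{\mcf{F}}(\mbf{X};\mbf{Y}|K)$.
\end{IEEEproof}

\subsection{Key consumption analysis}

Use Lemma~\ref{lem:imp} without conditioning. Since $\HH(\mbf{Z}|W)\ge\HH(\mbf{Y}|W)$,
\[
\II(K;\mbf{Z}|W)=\HH(\mbf{Z}|W)-\HH(\mbf{Z}|K)\ge n\big(\Delta+h(q)-h(\nu)-B\big)-o(n).
\]
Summing in~\eqref{eq:chain} gives
\[
E_j\ge\sum_{i=1}^j\big[h(q)-h(\nu_i)-(j-i)\DD(\nu_i\|q)\big].
\]
Concavity of $h$ and the $\chi^2$ bound on divergence give
\begin{equation}\label{eq:taylor}
h(q)-h(q-x)\ge h'(q)x,\qquad\DD(q-x\|q)\le\frac{x^2}{q(1-q)\ln2}.
\end{equation}
Fix $0<x_0<\min\{q-t,\ \frac12h'(q)q(1-q)\ln2\}$ and take $\nu_i=q-x_0/(j-i+1)$. The $i$-th term is then at least $h'(q)x_0/(2(j-i+1))$. Hence $E_j\ge\frac12h'(q)x_0\ln(j+1)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

We keep the setting of Appendix~\ref{app:tilt}, with the same $\nu$ in every round. The aim is to remove the loss of $B$ in the previous argument. That is, we show that while $B$ is below a fixed constant, every round satisfies
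\begin{equation}\label{eq:goal}
\II(K;\mbf{Z}|W)\ge n\big(\Delta+h(q)-h(\nu)\big)-o(n).
\end{equation}

\subsection{Choice of parameters}

Take a minimizer in~\eqref{eq:rlp}. It has $\tau>0$, because $\tau=0$ gives the value $R\ge r$. It therefore has $\mu>p$. Decrease $\mu$ slightly, and adjust $\xi$ to keep $p*\xi=\mu*\tau$. Then, for some $\epsilon\in(0,1-R)$, the number $p_0$ of Lemma~\ref{lem:kernel} satisfies
\begin{equation}\label{eq:param}
p<p_0<p*p,\qquad h\big(\xi*h^{-1}(1-R-\epsilon)\big)>1-r+h(\tau)+\epsilon .
\end{equation}

Generate $(\mbf{U},\mbf{S})$ from $\mbf{Y}$ as in~\eqref{eq:US}. Then $\mbf{U}$ is the output of a BSC$(q*\xi)$ with input $\mbf{X}$. Let $P^U_{k,m}$ and $P^Y_{k,m}$ be the laws of $\mbf{U}$ and $\mbf{Y}$ given $(K,M)=(k,m)$. Define
\[
\mcf{F}_1=\Big\{\E\big[-\log P^U_{K,M}(\mbf{U})\,\big|\,K,M,\mbf{X}\big]>n(1-r+h(\tau)+\epsilon)\Big\},
\]
and let $\mcf{F}_0$ be its complement. Call $(\mbf{u},\ell)$ \emph{heavy} for $(k,m)$ if $P^U_{k,m}(\mbf{u})>2^{n(r-1)}\tau_\ell$, and \emph{light} otherwise.

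Condition on any $(k,m,\mbf{x})$ in $\mcf{F}_1$. The variable $\log P^U_{k,m}(\mbf{U})-\log\tau_{|\mbf{S}|}$ then has mean less than $n(r-1-\epsilon)$. It is a function of the $n$ independent pairs $(U_c,S_c)$, with differences at most $\log\frac{1-q}{q}+\log\frac{1-\tau}{\tau}$. McDiarmid's inequality gives
\begin{equation}\label{eq:heavy}
\Pr\big((\mbf{U},|\mbf{S}|)\text{ is heavy}\,\big|\,k,m,\mbf{x}\big)\le2^{-n\epsilon'},
\end{equation}
where $\epsilon'>0$ does not depend on $n$, $j$ or the code.

Put $B_0=\min(\epsilon'/2,\,p_0\epsilon)$, $x_1=\sqrt{B_0q(1-q)\ln2}$ and $\nu=q-x_1/\sqrt j$. By~\eqref{eq:taylor}, $B\le B_0$ in every round. Take $j$ large enough that
\begin{equation}\label{eq:jlarge}
\nu>t,\qquad p'*p'\ge p_0,\qquad h(q)-h(\nu)\le p_0\epsilon .
\end{equation}

Pass to a subsequence of block lengths on which $\Pr(\mcf{F}_1)$ converges in each round. Conditioning on one bit raises mutual information by at most one, so
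\[
\II(K;\mbf{Z}|W)\ge\Pr(\mcf{F}_0)\,\II_{\mcf{F}_0}(K;\mbf{Z}|W)+\Pr(\mcf{F}_1)\,\II_{\mcf{F}_1}(K;\mbf{Z}|W)-1 .
\]
It suffices to prove~\eqref{eq:goal} conditioned on each of $\mcf{F}_0$ and $\mcf{F}_1$ whose limiting probability is positive.

\subsection{Leakage on $\mcf{F}_0$}

Entropy is at most cross entropy, so $\HH_{\mcf{F}_0}(\mbf{U}|K,M)\le n(1-r+h(\tau)+\epsilon)$. The channel from $\mbf{X}$ to $\mbf{U}$ is equivalent to the channel from $\mbf{X}$ to $\mbf{Z}$ followed by a BSC with crossover probability in $[\xi,1/2]$. By~\eqref{eq:mgl} and~\eqref{eq:param}, $\HH_{\mcf{F}_0}(\mbf{Z}|K,M)\le n(1-R-\epsilon)$. Adding $\log|\mcf{M}|$ gives
\[
n-\HH_{\mcf{F}_0}(\mbf{Z}|K)\ge n(\Delta+\epsilon)-o(n).
\]
By~\eqref{eq:jlarge}, $(1-2p')^2\le1-2p_0$. Using~\eqref{eq:mgl} and~\eqref{eq:series}, and then~\eqref{eq:imp2} and~\eqref{eq:imp3}, we obtain
\[
n-\HH_{\mcf{F}_0}(\mbf{Z}|W)\le(1-2p_0)\big(n-\HH_{\mcf{F}_0}(\mbf{Y}|W)\big)\le(1-2p_0)\big(n-\HH_{\mcf{F}_0}(\mbf{Z}|K)-n(\Delta-B_0)\big)+o(n).
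\]
It follows that
\begin{align*}
\II_{\mcf{F}_0}(K;\mbf{Z}|W)&\ge2p_0\big(n-\HH_{\mcf{F}_0}(\mbf{Z}|K)\big)+(1-2p_0)n(\Delta-B_0)-o(n)\\
&\ge n(\Delta+2p_0\epsilon-B_0)-o(n).
\end{align*}
Since $B_0\le p_0\epsilon$, this and~\eqref{eq:jlarge} give~\eqref{eq:goal} on $\mcf{F}_0$.

\subsection{Leakage on $\mcf{F}_1$}

\subsubsection{Splitting into levels}
Let $J=\min\{n,\lfloor-\log P^Y_{K,M}(\mbf{Y})\rfloor\}$. Fix $d\in\{0,\dots,n\}$ and put $\Xi_d=2^{-d-n(r+\alpha)}$. All estimates below are uniform in $d$. Let $\mcf{E}_d$ be the event that $\mcf{F}_1$ occurs, $J=d$, and Bob decodes correctly. Define
\[
g_{k,m}(\mbf{y})=\Pr(\mcf{E}_d,\mbf{Y}=\mbf{y}\,|\,k,m),\qquad g_k=|\mcf{M}|^{-1}\sum_mg_{k,m}.
\]
Then
\begin{equation}\label{eq:g}
g_{k,m}(\mbf{y})\le P^Y_{k,m}(\mbf{y}),\qquad g_{k,m}(\mbf{y})\le2^{-d}\varphi(m|\mbf{y},k).
\end{equation}

We have $\Pr(\mcf{G},\mcf{E}_d,\mbf{Y}=\mbf{y}\,|\,w)=\E[\idc{\mcf{G}}g_K(\mbf{y})\,|\,w]$. Let $\mcf{W}_d$ be the set of $w$ for which this is at most $2^{2nB_0}\Xi_d$ for all $\mbf{y}$. By~\eqref{eq:imp1},~\eqref{eq:g} and Markov's inequality, $\Pr(W\notin\mcf{W}_d)\le2^{-nB_0+o(n)}$. The disjoint events
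\[
\mcf{E}'_d=\mcf{E}_d\cap\mcf{G}\cap\{W\in\mcf{W}_d\},\qquad0\le d\le n,
\]
therefore cover $\mcf{F}_1$ up to probability $o(1)$. Put $b_w(\mbf{y})=\Pr(\mcf{E}'_d,\mbf{Y}=\mbf{y}\,|\,w)$, so that
\begin{equation}\label{eq:b}
b_w\le\E[g_K|w],\qquad b_w\le2^{2nB_0}\Xi_d .
\end{equation}

\subsubsection{The substitution attack}
We prove that
\begin{equation}\label{eq:Sigma}
\Sigma\defn\E\ip{b_W}{\Qm b_W}\le2^{o(n)}\Xi_d .
\end{equation}
By~\eqref{eq:b} and Lemma~\ref{lem:kernel},
\[
\Sigma\le\E\ip{g_K}{\Qm b_W}=\E\,\frac1{|\mcf{M}|}\sum_m\sum_{\mbf{u},\ell}\ip{g_{K,m}}{\Qm_{\mbf{u},\ell}\,b_W}.
\]
Write $\Gamma_{k,m}(\mbf{u},\ell)=\sum_{\mbf{y}}g_{k,m}(\mbf{y})\Gamma(\mbf{u},\ell|\mbf{y})$. By the row sums in~\eqref{eq:kernel}, each inner product in the last sum is at most $\Gamma_{K,m}(\mbf{u},\ell)\max b_W$. By~\eqref{eq:heavy} and~\eqref{eq:b}, the heavy pairs thus contribute at most $2^{-n\epsilon'}2^{2nB_0}\Xi_d\le\Xi_d$.

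For the light pairs, let $g_k^{\mbf{u},\ell}$ be $|\mcf{M}|^{-1}$ times the sum of $g_{k,m}$ over those $m$ for which $(\mbf{u},\ell)$ is light. Each $\Qm_{\mbf{u},\ell}$ is positive semidefinite, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Sigma\le\Xi_d+\sqrt{\Sigma\,\Sigma'},\qquad\Sigma'\defn\E\sum_{\mbf{u},\ell}\ip{g_K^{\mbf{u},\ell}}{\Qm_{\mbf{u},\ell}\,g_K^{\mbf{u},\ell}}.
\end{equation}
Expand $\Sigma'$ as a sum over pairs of messages $(m,m')$.

All matrix entries are non-negative. So, by~\eqref{eq:g}, the terms with $m\ne m'$ contribute at most
\[
\frac{2^{-d}}{|\mcf{M}|}\;\E\Big[\frac1{|\mcf{M}|}\sum_{m\ne m'}\sum_{\mbf{y},\mbf{y}'}P^Y_{K,m}(\mbf{y})\,\Qm(\mbf{y},\mbf{y}')\,\varphi(m'|\mbf{y}',K)\Big].
\]
This expectation is the success probability of an attack in the real system. To see this, note that $p_0+p_\pi\le1$, so every $p_\vartheta$ lies in $[p_0,1-p_0]\subset[p,1-p]$. Jointly with $(K,M)$, Gr{\'i}ma's real observation is distributed as $\mbf{Y}\oplus\mbf{N}_p$. He can draw $\vartheta$ uniformly and add independent noise that brings the crossover probability from $p$ to $p_\vartheta$. The expectation is therefore at most $\omega_i$, and these terms contribute at most $2^{o(n)}\Xi_d$.

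For the terms with $m=m'$, note that a light pair has $\Gamma_{k,m}(\mbf{u},\ell)\le P^U_{k,m}(\mbf{u})\le2^{n(r-1)}\tau_\ell$. By~\eqref{eq:kernel}, these terms contribute at most
\[
\E\,\frac1{|\mcf{M}|^2}\sum_m\sum_{(\mbf{u},\ell)\text{ light}}\frac{\Gamma_{K,m}(\mbf{u},\ell)^2}{\tau_\ell}\le\frac{2^{n(r-1)}}{|\mcf{M}|}\sum_{\mbf{y}}\E\,g_K(\mbf{y})\le2^{o(n)}\Xi_d ,
\]
where the last step uses~\eqref{eq:imp0} and~\eqref{eq:g}.

Hence $\Sigma'\le2^{o(n)}\Xi_d$. Inequality~\eqref{eq:cs} implies $\Sigma\le2\Xi_d+\Sigma'$, which proves~\eqref{eq:Sigma}.

\subsubsection{From collisions to entropy}
We have $\Pr(\mcf{E}'_d,\mbf{Z}=\mbf{z}\,|\,w)=(\Tm_{p'}b_w)(\mbf{z})$. The matrices $\Tm_x$ have common eigenvectors, with eigenvalues $(1-2x)^c$ for $0\le c\le n$. Since $p_0\le p'*p'\le1/2$, Lemma~\ref{lem:kernel} and~\eqref{eq:Sigma} give
\[
\E\big[\idc{\mcf{E}'_d}(\Tm_{p'}b_W)(\mbf{Z})\big]=\E\ip{b_W}{\Tm_{p'*p'}b_W}\le\E\ip{b_W}{\Tm_{p_0}b_W}\le(n+1)\Sigma\le2^{o(n)}\Xi_d .
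\]
Let $V$ record which of $\mcf{F}_0,\mcf{E}'_0,\dots,\mcf{E}'_n$ occurs, if any. Apply Markov's inequality with the factor $2^{\sqrt n}$ for each $d$. It shows that on $\mcf{F}_1$, outside an event of probability $o(1)$,
\[
-\log P_{\mbf{Z},V|W}(\mbf{Z},V|W)\ge J+n(r+\alpha)-o(n).
\]

Take expectations given $\mcf{F}_1$. The exceptional event costs only $o(n)$, because the left side is non-negative and the right side is $O(n)$. The left side has conditional mean at most
\[
\HH_{\mcf{F}_1}(\mbf{Z}|V,W)+\HH(V)/\Pr(\mcf{F}_1)\le\HH_{\mcf{F}_1}(\mbf{Z}|W)+O(\log n).
\]
For the right side, $\Pr(-\log P^Y_{K,M}(\mbf{Y})\ge n+x)\le2^{-x}$ for all $x\ge0$. Consequently
\[
\E[J|\mcf{F}_1]\ge\E\big[-\log P^Y_{K,M}(\mbf{Y})\,\big|\,\mcf{F}_1\big]-O(1)\ge\HH_{\mcf{F}_1}(\mbf{Y}|K,M)-O(1)\ge\HH_{\mcf{F}_1}(\mbf{Y}|K)-nr-o(n).
\]
We conclude that $\HH_{\mcf{F}_1}(\mbf{Z}|W)\ge\HH_{\mcf{F}_1}(\mbf{Y}|K)+n\alpha-o(n)$. Subtracting~\eqref{eq:imp3} gives~\eqref{eq:goal} on $\mcf{F}_1$.

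\subsection{Key consumption analysis}

Inequality~\eqref{eq:goal} now holds in every round. By~\eqref{eq:chain} and~\eqref{eq:taylor}, for all sufficiently large $j$,
\[
E_j(r,\alpha)\ge j\big(h(q)-h(\nu)\big)\ge h'(q)\,x_1\sqrt j .
\]
The constant $x_1$ does not depend on $j$, so Theorem~\ref{thm:sqrt} follows. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{simmons} G.~J. Simmons, ``Authentication theory/coding theory,'' in \emph{Advances in Cryptology (CRYPTO '84)}, 1985.
\bibitem{maurer} U.~M. Maurer, ``Authentication theory and hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.
\bibitem{wc} M.~N. Wegman and J.~L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol.~22, no.~3, 1981.
\bibitem{lai} L.~Lai, H.~El~Gamal, and H.~V. Poor, ``Authentication over noisy channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, 2009.
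\bibitem{chen} D.~Chen, S.~Jiang, and Z.~Qin, ``Message authentication code over a wiretap channel,'' arXiv:1310.3902, 2013.
\bibitem{gungor} O.~Gungor and C.~E. Koksal, ``On the basic limits of RF-fingerprint-based authentication,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, 2016.
\bibitem{part1} J.~Perazzone, E.~Graves, P.~Yu, and R.~Blum, ``Secret key authentication capacity region, Part I: average authentication rate,'' arXiv:2001.01668, 2020.
\bibitem{part2} E.~Graves, J.~Perazzone, P.~Yu, and R.~Blum, ``Secret key authentication capacity region, Part II: typical authentication rate,'' arXiv:2001.01667, 2020.
\bibitem{ck} I.~Csisz{\'a}r and J.~K{\"o}rner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.
\bibitem{mrrw} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, 1977.
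\bibitem{ag} O.~Alrabiah and V.~Guruswami, ``Binary code rate bounds via classical--quantum channels,'' arXiv:2608.09347, 2026.
\bibitem{barg} A.~Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.
\bibitem{jks} T.~Johansson, G.~Kabatianskii, and B.~Smeets, ``On the relation between A-codes and codes correcting independent errors,'' in \emph{Advances in Cryptology (EUROCRYPT '93)}, 1994.
\bibitem{lm} H.-P. Liu and H.~Mahdavifar, ``Code-based message authentication with statistical guarantees via coordinate selection and masking,'' arXiv:2611.31178, 2026.
\bibitem{wz} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.
\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
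\end{thebibliography}

\end{document}
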